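\documentclass[amsmath,amssymb]{revtex4}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cS}{{\cal S}}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\mmse}{{\rm MMSE}}
\newenvironment{claim}[1]{\par\medskip\noindent{\bf #1.}\ \itshape}{\par\medskip}
\newenvironment{pf}[1]{\par\noindent{\it #1.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf Optimality of belief propagation up to linear degree\\
in sparse codes and inference problems with noisy checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider inference on sparse random factor graphs whose checks are noisy,
meaning that their likelihood ratios are bounded. If the solution reached by
density evolution is stable, then no polynomial of degree up to a constant
fraction of the system size has a smaller asymptotic mean square error than
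belief propagation. Stability holds for almost every amount of added side
information. We apply this to Gallager codes with faulty syndromes and to sparse
block models with positive affinities. For regular Gallager codes with exact
checks we prove separately that raising the connectivity at fixed rate never
lowers the thermodynamic critical noise level.
\end{abstract}

\maketitle

Many of the best error-correcting codes are built on sparse
graphs~\cite{gallager,mackay}. They are decoded by belief propagation (BP), whose
performance at large length $M$ is given by density evolution~\cite{richardson}.
The same algorithm is used for other sparse inference problems, such as finding
communities in a network~\cite{decelle}.

Statistical physics attaches two noise levels to a code~\cite{franz}. BP fails
beyond the dynamical level $d_d$, and every decoder fails beyond the
thermodynamic level $d_c$. Skantzos, van Mourik and Saad~\cite{skantzos} obtained
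both from the magnetization enumerator, for Gallager codes on Gaussian and
Laplace channels. They treat $d_d$ as the practical limit, although the solution
that signals it typically has negative entropy, and they raise the question of
decoding complexity beyond it. Their numerical values also indicate that $d_c$
grows with the connectivity at fixed rate.

Whether a dynamical transition limits only BP, or all efficient methods, is
commonly tested on polynomial estimators~\cite{hopkins,schramm}. Failure at
degree proportional to $M$ is taken as evidence that exponential time is needed.
For a dense Gaussian model, Montanari and Wein~\cite{mw} proved that message
passing is optimal at constant degree. This was extended to growing degree by
Li~\cite{li} and, under a stability condition, to degree $o(M)$ by Fu, Jones,
Sohn and Wein~\cite{fjsw}. The sharp results known to us for sparse models
concern the uninformative solution below the Kesten--Stigum threshold. They reach
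a small power of the system size, in block models~\cite{sohn} and on
trees~\cite{koehler,huang}.

In this report we find the exact error of polynomials of degree $cM$, for a
constant $c>0$, in sparse models with bounded likelihood ratios at the checks and
a stable BP solution (Theorem~1). The solution may be informative, and it need
not be the thermodynamically dominant one, so first-order transitions are
included. For block models with positive affinities, the lower bound
of~\cite{sohn} is thereby raised to linear degree. The condition on the checks
allows any positive rate of faults in a syndrome, but excludes exact parity
checks. Our second result does concern exact checks: at fixed rate, $d_c$ is
nondecreasing in the connectivity of a regular Gallager code (Theorem~2).

A {\em model} has a finite alphabet $\cX$ with $q$ letters, $M$ variables, and
checks with $K\ge2$ ordered sockets each. The degrees of the variables are
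prescribed. Their empirical law and its mean converge to those of a fixed law,
which has positive mean and finite moments of all orders. The graph $G$ is a
uniformly random matching of the half-edges of the variables to the sockets.

Variable $i$ carries a hidden spin $\sigma_i\in\cX$ and an observed label
$\theta_i$, which may be real-valued or trivial. The pairs $(\sigma_i,\theta_i)$
are i.i.d.\ and independent of $G$. We assume that, with positive probability,
the law of $\sigma_i$ given $\theta_i$ charges every letter. Each check $a$
independently emits an output $y_a$, with a density $w(y_a|\sigma_{\partial a})$
that depends on its $K$ spins. The checks are {\em noisy}: for some constant
$\Lambda$,
\begin{equation}
0<w(y|s)\le\Lambda\,w(y|s')\qquad\mbox{for all $y$ and all $s,s'\in\cX^K$.}
\label{eq:noisy}
\end{equation}

We wish to estimate $\varphi=\varphi(\sigma_{i_1},\dots,\sigma_{i_p})\in[-1,1]$,
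where $p$ is fixed and the sites $i_1,\dots,i_p$ are independent, uniform and
known. An estimator has {\em degree at most $D$} if
\begin{equation}
f=\sum_{|J|\le D}f_J\big((y_a)_{a\in J}\big),
\label{eq:degree}
\end{equation}
where $J$ runs over sets of checks. The square integrable terms $f_J$ may also
depend in any way on $G$, on the sites and on all the labels. Let $\mmse_D$ be
the infimum of $\E(\varphi-f)^2$ over such $f$. Let $\varphi_T$ be the posterior
mean of $\varphi$ given the labels and outputs within $T$ layers of checks from
the sites, if these neighbourhoods are disjoint trees, and zero otherwise. This
is the estimate made by $T$ rounds of BP, and we put
$\cE_{\rm BP}=\lim_T\lim_M\E(\varphi-\varphi_T)^2$.

The local structure of the model is described by a {\em branch} with input
$x\in\cX$. It starts with a check that has the spin $x$ at a uniformly chosen
socket. The other sockets carry new variables with size-biased degrees, which
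form level one. The remaining half-edges of these variables are the {\em ports}
of level one. From each port hangs an independent branch, whose input is the spin
of the variable owning the port. The {\em data of depth $t$} are the shape,
labels and outputs of the first $t$ levels. The shape includes the ports of level
$t$.

An {\em experiment} $V$ is a channel with input $x\in\cX$, which we take to be
uniform. Its {\em message} $m$ is the posterior law of $x$, and we write
$e(V)=\E|m|^2$, with the Euclidean norm. We say that $V'$ {\em refines} $V$ if
its output includes that of $V$. In that case
\[
e(V')-e(V)=\E|m'-m|^2 .
\]
Density evolution maps $V$ to the experiment $\cD V$ that returns the data of
depth one and an output of $V$ at each port. Let $V_t$ return the data of depth
$t\le\infty$. Then $V_{t+1}=\cD V_t$, and the messages of $V_t$ converge to that
of $V_\infty$ by martingale convergence. By (\ref{eq:noisy}), any two components
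of a message of $\cD V$ have ratio at most $\Lambda$.

For a variable $j$ in a branch, let $m_{j,s}$ be the message obtained when the
label of $j$ and everything below $j$ are replaced by the constraint
$\sigma_j=s$. With $\nu_j$ the posterior law of $\sigma_j$, we have
\begin{equation}
m=\sum_s\nu_j(s)\,m_{j,s},\qquad\mbox{and we put}\qquad
\tau_j=\max_{s,s'}|m_{j,s}-m_{j,s'}| .
\label{eq:tau}
\end{equation}
Note that $\tau_j$ depends only on what is observed outside the subtree of $j$.
The model is {\em stable} if, on the infinite branch,
\[
\chi_\ell=\E\sum_{j\ {\rm at\ level}\ \ell}\tau_j^2\ \longrightarrow\ 0
\qquad(\ell\to\infty).
\]
This is the Kesten--Stigum condition, evaluated at the solution that BP reaches.
Finally, let
$U_\epsilon(v|x)=\epsilon\,{\bf 1}\{v=x\}+(1-\epsilon)/q$ denote the symmetric
channel of strength $\epsilon$ on $\cX$.

\begin{claim}{Theorem 1}
Consider a model as above, with noisy checks.

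{\rm (a)} If it is stable, there is a $c>0$, depending only on the model, such
that for every $p$ and $\varphi$
\begin{equation}
\lim_{T\to\infty}\ \limsup_{M\to\infty}\
\sup_{\deg f\le cM,\ \E f^2\le1}\big|\E[(\varphi-\varphi_T)f]\big|=0,
\qquad
\lim_{M\to\infty}\mmse_{cM}=\cE_{\rm BP}.
\label{eq:main}
\end{equation}

{\rm (b)} Fix $\beta\in(0,1]$. Add to each label, independently with probability
$\delta$, an observation of the spin through $U_\beta$, and let
$\cE_{\rm BP}(\beta,\delta)$ be the resulting BP error. The new model is stable
for almost every $\delta\in(0,1)$. Hence the original model, stable or not,
satisfies
\[
\liminf_{M\to\infty}\mmse_D\ \ge\
\lim_{\delta\downarrow0}\cE_{\rm BP}(\beta,\delta)
\qquad\mbox{whenever $D=o(M)$.}
\]
\end{claim}

The exact posterior mean has degree $O(M)$. The linear order in (a) is therefore
the best possible whenever the posterior mean does better than BP.

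The proof explores the graph away from the sites, and bounds the mixed
differences of the conditional mean of $f$ in the boundary spins. A difference in
one spin is traded for differences in spins further out, with a gain of a factor
two. This can be repeated a number of times proportional to $M$, while
differences of order above $KD$ vanish. The scheme resembles the
Kirkwood--Salsburg hierarchy~\cite{ruelle}. Below, $\lesssim$ and $O(\cdot)$ hide
constants that depend only on the model.

\medskip
\begin{pf}{Proof of Theorem 1(b), given (a)}
The function $\delta\mapsto e(V_\infty)$ is nondecreasing, so it has a finite
derivative at almost every $\delta$. Fix such a point. Call a variable unprobed
if it has no added observation. By (\ref{eq:tau}), observing $\sigma_j$ through
$U_\beta$ changes the message, in conditional mean square, by
\[
\sum_v\frac{\beta^2\nu_j(v)^2}{\beta\nu_j(v)+(1-\beta)/q}\,|m_{j,v}-m|^2
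\ \ge\ \tfrac14\beta^2(\min\nu_j)^2\tau_j^2 .
\]
Raising $\delta$ by $h$ probes each unprobed variable with probability
$h/(1-\delta)$. Keep only the new observations in the first $\ell$ levels, and
only the event that there is exactly one of them. Letting $h\to0$ and then
$\ell\to\infty$, Fatou's lemma gives
\[
\E\sum_{j\ {\rm unprobed}}(\min\nu_j)^2\tau_j^2<\infty .
\]
For a large constant $n_0$, consider the event that $j$ is unprobed, has degree
at most $n_0$, and has a label that gives every letter probability at least
$1/n_0$. On this event $\min\nu_j\ge\Lambda^{-n_0}/n_0$. Its probability, given
$\sigma_j$ and the data outside the subtree of $j$, is bounded below. Hence
$\sum_\ell\chi_\ell<\infty$, and the model is stable. An estimator for the
original model is also one for the new model, so (a) gives the last assertion.
\end{pf}

For the proof of (a) we assume stability. Put $\Lambda_1=q(2+\Lambda^2)$. Call an
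experiment {\em moderate} if the components of its message always have ratios at
most $\Lambda\Lambda_1$. We first show that a small amount of extra information
dies out exponentially fast.

\begin{claim}{Lemma 1}
There are $\gamma>0$, $\vartheta\in(0,1)$ and $t_*$ with the following property.
If $t\ge t_*$ and $V'$ is a moderate refinement of $V_t$ with
$e(V')-e(V_t)\le\gamma$, then $e(\cD^nV')-e(V_{t+n})\lesssim\vartheta^n$ for all
$n$.
\end{claim}

\begin{pf}{Proof}
Attach outputs of $V_t$ to the ports of level $\ell$, and refine them to outputs
of $V'$ one at a time, in lexicographic order. The message of the whole branch is
then a martingale. Suppose that the port $l$ of the variable $j$ is refined,
changing its message from $m_l$ to $m_l'$. Both are bounded below, so $\nu_j$
changes by $O(|m_l'-m_l|)$. By (\ref{eq:tau}), the martingale increment is
$O(\tau_j|m_l'-m_l|)$, where $\tau_j$ is computed from the current outputs. Given
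$\sigma_j$, the degree of $j$ and the messages at its ports are independent of
$\tau_j$. Summing the squared increments gives
\begin{equation}
e(\cD^\ell V')-e(V_{t+\ell})\ \lesssim\
\Big(\E\sum_{j\ {\rm at\ level}\ \ell}\tau_j^2\Big)\,\big(e(V')-e(V_t)\big).
\label{eq:contract}
\end{equation}
As $t_*\to\infty$ and $\gamma\to0$, the laws of $m_l$ and $m_l'$ given the input
tend to those of $V_\infty$. Each $\tau_j$ is bounded and continuous in these
messages, so the first factor on the right tends to $\chi_\ell$. We can therefore
choose $\ell$, and then $t_*$ and $\gamma$, so that $\ell$ steps halve the gap.
The experiment $\cD^\ell V'$ again satisfies the hypothesis, and the argument can
be repeated. At intermediate steps, (\ref{eq:contract}) with $\ell=1$ shows that
the gap grows by at most a constant factor per step.
\end{pf}

The next lemma replaces access to a linear space of functions by an ordinary
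noisy observation, which we call a fictitious channel.

\begin{claim}{Lemma 2}
Let $\mu_x$, $x\in\cX$, be probability measures on a finite set, with
$\mu_{x'}\le\Lambda^2\mu_x$ for all $x,x'$. Let $H$ be a linear space of
functions that contains the constants. Let $\kappa\ge0$ be the least number such
that
\[
(\mu_{x'}\psi-\mu_x\psi)^2\le\kappa\Var_{\mu_x}\psi
\qquad\mbox{for all $\psi\in H$ and all $x,x'$,}
\]
and let $\epsilon\in[0,1)$ solve $\epsilon^2=(1-\epsilon)\kappa$. Then
$U_\epsilon\ge1/\Lambda_1$, and there are signed measures $Q_{v,x}$, of total
variation at most $\sqrt{\Lambda_1}$, such that for every function $\psi$
\begin{equation}
\sum_vU_\epsilon(v|x)\,Q_{v,x}\psi=\mu_x\psi,\qquad
\sum_vU_\epsilon(v|x)\,(Q_{v,x}\psi)^2\le\mu_x(\psi^2).
\label{eq:fict}
\end{equation}
For $\psi\in H$, the value $Q_{v,x}\psi$ does not depend on $x$.
\end{claim}

\begin{pf}{Proof}
The Cauchy--Schwarz inequality gives $\kappa\le\Lambda^2$. Since
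$\epsilon^2\ge1-2(1-\epsilon)$, we get $1-\epsilon\ge1/(2+\kappa)$, and so
$U_\epsilon\ge1/\Lambda_1$. If $\kappa=0$, take $Q_{v,x}=\mu_x$. Otherwise work
on the common support of the $\mu_x$. Let $\Pi_x$ be the orthogonal projection
onto $H$ in $L^2(\mu_x)$, let $\bar\mu=q^{-1}\sum_x\mu_x$, and put
\[
Q_{v,x}\psi=\Big[\bar\mu+\frac{\mu_v-\bar\mu}{\epsilon}\Big](\Pi_x\psi).
\]
This does not depend on $x$ when $\psi\in H$. Its mean under
$U_\epsilon(\cdot|x)$ is $\mu_x(\Pi_x\psi)=\mu_x\psi$. Its variance is at most
\[
\epsilon^{-2}\sum_vU_\epsilon(v|x)\big[(\mu_v-\mu_x)(\Pi_x\psi)\big]^2
\le\epsilon^{-2}(1-\epsilon)\kappa\Var_{\mu_x}(\Pi_x\psi)\le\Var_{\mu_x}\psi .
\]
This proves (\ref{eq:fict}), which in turn gives
$|Q_{v,x}\psi|\le\sqrt{\Lambda_1}\max|\psi|$.
\end{pf}

We apply Lemma 2 to a branch whose data are known to depth $t+u$, with $t\ge1$
and $u\ge0$. Let $\zeta$ be the vector of inputs at the ports of level $t$, and
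let $\mu_x$ be its law given the data and $x$. By (\ref{eq:noisy}),
$\mu_{x'}\le\Lambda^2\mu_x$. Let $H_k$ be spanned by the functions of fewer than
$k$ coordinates of $\zeta$, and call the resulting constant $\kappa_k(t,u)$. Let
$V^k_{t,u}$ be the experiment that returns the data together with the fictitious
output $v$. It is a moderate refinement of $V_t$. Since $\epsilon^2\le\kappa$,
\begin{equation}
e(V^k_{t,u})-e(V_t)\le e(V_\infty)-e(V_t)+O\big(\E\kappa_k(t,u)\big).
\label{eq:gap}
\end{equation}
Say that $t_0$ is {\em $k$-good} if $V^k_{t_0,u}$ satisfies the hypothesis of
Lemma 1, with $t=t_0$, for every $u$.

The following construction will be used twice. Let $t_0$ be $k$-good, let
$T=n+t_0$ with $n\ge1$, and take a branch with data of depth $T+u$. Index by $a$
the sub-branches that hang from the ports of level $n$, and let $\xi_a$ be their
inputs. Draw a fictitious output $v_a$ for each of them. The data and $v=(v_a)$
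together form the output of $\cD^nV^k_{t_0,u}$. For a function $\psi$ of the data
and of the inputs $\zeta$ at level $T$, put
\[
\tilde\psi(v,\xi)=\Big(\bigotimes_aQ^{(a)}_{v_a,\xi_a}\Big)\psi,\qquad
F(x)=\E[\tilde\psi\,|\,{\rm data},v,x].
\]
Given the data and $\xi$, the sub-branches are independent. A tensor product of
$L^2$ contractions is a contraction, so (\ref{eq:fict}) gives
\begin{equation}
\E[\tilde\psi\,|\,{\rm data},\xi]=\E[\psi\,|\,{\rm data},\xi],\qquad
\E[\tilde\psi^2\,|\,{\rm data},\xi]\le\E[\psi^2\,|\,{\rm data},\xi].
\label{eq:tensor}
\end{equation}
Let $Y$ be the data down to some depth between $T$ and $T+u$. Let $L$ be the
density of the remaining data and $v$ given $(Y,x')$, relative to their law given
$(Y,x)$. Then
\begin{equation}
\E[\psi|Y,x']-\E[\psi|Y,x]
=\E\big[(L-1)F(x)+L\,(F(x')-F(x))\,\big|\,Y,x\big].
\label{eq:split}
\end{equation}
If $m$ is the message of $Y$ and $m'$ that of the whole output, then
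$L=m'(x')m(x)/[m'(x)m(x')]$. Hence, by Lemma 1,
\begin{equation}
L\le\Lambda^2,\qquad
\E\max_{x,x'}\E[(L-1)^2|Y,x]\lesssim\E|m'-m|^2\lesssim\vartheta^n .
\label{eq:L}
\end{equation}

We first use this to show that polynomials of fixed degree in distant spins
reveal little. Without data inside the tree, such a statement is due to Huang and
Mossel~\cite{huang}. The induction on the degree in each subtree is borrowed from
them.

\begin{claim}{Lemma 3}
For every $k$, $\sup_u\E\kappa_k(t,u)\to0$ as $t\to\infty$. In particular, by
{\rm (\ref{eq:gap})}, all large $t_0$ are $k$-good.
\end{claim}

\begin{pf}{Proof}
We have $\kappa_1=0$. Assume the claim for $k$, fix a $k$-good $t_0$, and let
$1\le r<n$. Use the construction above, with $Y$ equal to all the data, and let
$\psi\in H_{k+1}$. A function of at most $k$ coordinates involves $k$ coordinates
of at most one sub-branch. By the last assertion of Lemma 2, $\tilde\psi$ is
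therefore a sum of terms that each depend on $v$ and on at most one $\xi_a$.
Condition on $v$, on $x$ and on the spins of the first $r$ levels. By the Markov
property, the conditional mean of $\tilde\psi$ has the form
\[
\hat\psi=g_0(v)+\sum_{j\ {\rm at\ level}\ r}g_j(v,\sigma_j),
\]
where the functions $g_j$ do not depend on $x$.

Fix $Y$ and $v$. Let $s_j^2$ be the variance of $g_j$ under the law of $\sigma_j$
computed from the subtree of $j$ alone. Given the spins above level $r$, the
groups of spins under different checks are independent. The law of each group has
a density between $1/\Lambda$ and $\Lambda$ with respect to the product of these
subtree laws. Therefore
\[
\Var(\hat\psi|Y,v,x)\ge\Lambda^{-1}\sum_js_j^2,\qquad
\Var(g_j|Y,v,x)\le\Lambda s_j^2 .
\]
By Bayes' rule and (\ref{eq:tau}), the laws of $\sigma_j$ given $(Y,v,x')$ and
given $(Y,v,x)$ have ratio $1+O(\tau_j)$. The two means of $g_j$ thus differ by
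$O(\tau_js_j)$, and
\[
|F(x')-F(x)|^2\lesssim\Big(\sum_j\tau_j^2\Big)\Var(\hat\psi|Y,v,x).
\]
Subtract a constant from $\psi$ so that $\E[\psi|Y,x]=0$. Then
(\ref{eq:tensor}) gives $\E[\hat\psi^2|Y,x]\le\Var(\psi|Y,x)$. Applying the
Cauchy--Schwarz inequality to (\ref{eq:split}), and using (\ref{eq:L}), we obtain
\[
\E\kappa_{k+1}(n+t_0,u)\lesssim\vartheta^n+\E\sum_{j\ {\rm at\ level}\ r}\tau_j^2 .
\]
Here the ports of level $r$ carry the experiments $\cD^{n-r}V^k_{t_0,u}$. By
Lemma 1 their messages converge in law to those of $V_\infty$ as $n\to\infty$,
uniformly in $u$. The right side therefore tends to $\chi_r$, and we let
$r\to\infty$.
\end{pf}

We now introduce mixed differences. For a function $\psi$ of a spin vector
$\zeta$, a second vector $\zeta'$ and a set $S$ of coordinates, put
\begin{equation}
\partial_S\psi(\zeta)=\sum_{R\subset S}(-1)^{|S\setminus R|}\,
\psi(\zeta'_R,\zeta_{R^c}),\qquad\mbox{so that}\qquad
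\psi(\zeta')=\sum_S\partial_S\psi(\zeta).
\label{eq:taylor}
\end{equation}
The term $\partial_S\psi$ depends on $\zeta'$ only through $\zeta'_S$. Bounds on
it are always meant for all $\zeta'$. The next lemma is the main step.

\begin{claim}{Lemma 4}
Let $\alpha_T=\vartheta^{T/4}$. There is a $T_0$, and for each $T\ge T_0$ a
function $W_T$ of the data of depth $T$, with the following properties.

{\rm (i)} $W_T\ge\alpha_T/2$, and $\E[W_T^2|x]\le\alpha_T^2$ for all $x$. Outside
a finite set of shapes, $W_T\ge2(1+\Lambda)$.

{\rm (ii)} Let $Y$ be data of depth $T$. Let $Y'=(Y_l)$ be the data of depth
$u=\max(T-1,T_0)$ in the branches hanging from its ports $l$, and $\zeta$ their
inputs. Suppose that functions $\psi$ and $N$ of $(Y',\zeta)$ satisfy
\begin{equation}
|\partial_S\psi(Y',\zeta)|\le N(Y',\zeta)\prod_{l\in S}W_u(Y_l)
\label{eq:hyp}
\end{equation}
for all $Y'$, all spin vectors $\zeta$ and all $S$, including $S=\emptyset$. Then
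for all $x,x'$
\[
\big|\E[\psi|Y,x']-\E[\psi|Y,x]\big|\le\tfrac18\,W_T(Y)\,\E[N^2|Y,x]^{1/2}.
\]
\end{claim}

\begin{pf}{Proof}
Let $b\ge1$ bound the mean number of ports of level one. Fix $k$ with
$b\,\vartheta^{(k-2)/4}<1$, and then a $k$-good $t_0$. Use the construction with
$n=T-t_0\ge1$. For the moment let $W_u$ be any nonnegative function with
$\E[W_u^2|x]\le\alpha_u^2$ for all $x$.

Fix all the data, and let $B$ be a nonempty set of sub-branches. In the
difference $\partial_B\tilde\psi(v,\xi)$, each $a\in B$ contributes the signed
measure $Q^{(a)}_{v_a,\xi'_a}-Q^{(a)}_{v_a,\xi_a}$. It annihilates $H_k$ and has
total variation at most $2\sqrt{\Lambda_1}$. Expand $\psi$ by (\ref{eq:taylor})
in the coordinates belonging to $B$, around an arbitrary point $\zeta$. Only sets
$S$ with at least $k$ ports in every $a\in B$ survive. By (\ref{eq:hyp}), the
result of applying these signed measures to $\psi$ is bounded in absolute value
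by
\[
N(Y',\zeta)\prod_{a\in B}\frac{\rho_a}{q},\qquad
\rho_a=2q\sqrt{\Lambda_1}\sum_{S\subset{\rm ports}(a),\ |S|\ge k}\
\prod_{l\in S}W_u(Y_l).
\]
Average the square of this bound over the coordinates of $\zeta$ in $B$, drawn
from their law given $\xi$. Then apply (\ref{eq:fict}) in the other sub-branches.
This gives
\[
\E[(\partial_B\tilde\psi)^2|Y,Y',\xi]\le
\E[N^2|Y,Y',\xi]\prod_{a\in B}(\rho_a/q)^2 .
\]
Now $F(x')-F(x)$ is the mean of $\tilde\psi(v,\xi')-\tilde\psi(v,\xi)$, where
$\xi'$ and $\xi$ are drawn independently from their laws given $(Y,Y',v,x')$ and
$(Y,Y',v,x)$. Expand this difference by (\ref{eq:taylor}), and bound the term $B$
by the sum of its absolute values over the $q^{|B|}$ choices of $\xi'_B$. We find
\[
\E\big[|F(x')-F(x)|\,\big|\,Y,Y',x\big]\le\rho\,\E[N^2|Y,Y',x]^{1/2},\qquad
\rho=\prod_a(1+\rho_a)-1 .
\]
The quantity $\rho$ is multilinear in the $W_u(Y_l)$, with nonnegative
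coefficients, and these are independent given $Y$ and $\zeta$. If $a$ has $n_a$
ports of level $T$, Minkowski's inequality gives
\[
\E[\rho^2|Y,x]^{1/2}\le\bar\rho(Y)=
\prod_a\Big(1+2q\sqrt{\Lambda_1}\sum_{i\ge k}\binom{n_a}{i}\alpha_u^i\Big)-1 .
\]
We insert these bounds in (\ref{eq:split}). There is also the trivial bound that
follows from $|\psi|\le N$ and $\E[N^2|Y,x']\le\Lambda^2\E[N^2|Y,x]$. Together
they show that the left side of the conclusion is at most
$R_T(Y)\,\E[N^2|Y,x]^{1/2}$, where
\[
R_T(Y)=\min\Big\{1+\Lambda,\ \max_{x,x'}\E[(L-1)^2|Y,x]^{1/2}
+\Lambda^2\bar\rho(Y)\Big\}.
\]
This function does not depend on the choice of $W_u$.

We have $\min(1,\bar\rho)\lesssim\sum_a(n_a\alpha_u)^k$, as one sees by
distinguishing whether or not the sum exceeds one. Hence (\ref{eq:L}) yields
\[
\E[R_T^2|x]\lesssim\vartheta^{T-t_0}+b^T\alpha_{T-1}^k\,\E n_a^k .
\]
The moment $\E n_a^k$ is finite and independent of $T$. By the choice of $k$, the
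right side is $o(\alpha_T^2)$, whether $u=T-1$ or $u=T$. Choose $T_0$ so that
$8\,\E[R_T^2|x]^{1/2}\le\alpha_T/4$ for $T\ge T_0$. Define $W_T$ as
$\alpha_T/2+8R_T$, plus $2(1+\Lambda)$ outside a finite set of shapes. If this
set is large enough, (i) holds. In particular $W_u$ has the property assumed at
the start, and (ii) follows.
\end{pf}

\begin{pf}{Proof of Theorem 1(a)}
Fix $f$ of degree at most $D$. By approximation we may take its terms to be
bounded. A {\em state} records the sites and an exposed part of the graph, with
its labels and outputs. All sockets of exposed checks are matched to exposed
variables. Certain disjoint exposed trees are {\em active}. Each active tree $e$
is a branch of some depth $T_e\ge T_0$, with data $Y_e$, and its ports of level
$T_e$ are unmatched. We write $W_e=W_{T_e}(Y_e)$. Every other exposed variable
has a prescribed spin.

Give the active branches arbitrary inputs $\xi=(\xi_e)$. Draw their spins
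independently from their laws given $(Y_e,\xi_e)$. Complete the matching
uniformly, and draw the unexposed spins, labels and outputs as in the model. Let
$\Psi(\xi)$ and $N(\xi)^2$ be the resulting means of $f$ and $f^2$. We shall
prove bounds of the form
\begin{equation}
|\partial_S\Psi(\xi)|\le\Phi\,N(\xi)\prod_{e\in S}W_e
\qquad\mbox{for all $\xi$ and all sets $S$ of active branches.}
\label{eq:key}
\end{equation}
To {\em freeze} an active branch is to draw its spins and then regard them as
prescribed. Both $\Psi$ and $N^2$ are averages of their values in the resulting
states. A change of $\xi_e$ multiplies the law of these spins by at most
$\Lambda^2$. By the Cauchy--Schwarz inequality, a branch in $S$ can therefore be
frozen at the price of a factor $1+\Lambda$ in place of $W_e$. A branch outside
$S$ can be frozen at no cost.

First consider states whose active branches all have depth $T_0$, and put
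$\Gamma=2(1+\Lambda)/\alpha_{T_0}$. Let $\Phi_s\ge1$ be the least constant for
which (\ref{eq:key}) holds in all such states with at most $s$ exposed nodes.
Freezing gives $|\partial_S\Psi|\le(1+\Lambda)^{|S|}N$. Moreover
$\partial_S\Psi=0$ if $|S|>KD$. Indeed, the law of the completed graph and its
labels does not depend on $\xi$. Given these, each term of (\ref{eq:degree})
involves at most $D$ checks, so its mean depends on at most $KD$ inputs. Since
$W_e\ge\alpha_{T_0}/2$, we obtain
\begin{equation}
\Phi_s\le\Gamma^{KD}\qquad\mbox{for all $s$.}
\label{eq:base}
\end{equation}

We claim that there are constants $s_0$ and $c_1>0$ such that, for large $M$,
\begin{equation}
\Phi_s\le\max\{1,\tfrac12\Phi_{s+s_0}\}\qquad\mbox{for $s\le c_1M$.}
\label{eq:rec}
\end{equation}
For $S=\emptyset$, (\ref{eq:key}) holds with $\Phi=1$. Otherwise choose $e\in S$.
If $W_e\ge2(1+\Lambda)$, freezing $e$ gives the required bound. By Lemma 4(i),
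only finitely many shapes of $e$ remain.

Fix $\eta\in(0,1)$ with $\Gamma^K\sqrt{2\eta}\le1/4$. For each remaining shape,
consider the forest of depth $T_0$ that hangs from its ports in the branching
process. Choose a finite set $\cS$ of shapes of this forest, each of positive
probability, with total probability at least $1-\eta$. Now explore the actual
graph from the ports of $e$, exposing one check and its neighbours at a time.
Declare failure, and stop, if a further socket of this check is matched to a
variable already exposed, or if the partial shape cannot be completed to one in
$\cS$. At most a constant number $s_0$ of nodes are exposed.

Since the degree law and its mean converge, any $c_1M+s_0$ variables carry an
arbitrarily small fraction of the half-edges when $c_1$ is small and $M$ is
large. We may thus fix $c_1$ so that each shape in $\cS$ is obtained with $r$
times its branching probability, where $|r-1|\le\eta$. Failure then has
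probability at most $2\eta$. The course of the exploration does not depend on the
spins. We split $\partial_S\Psi$ according to its outcome.

On failure, freeze $e$ and the at most $K-1$ other active branches that were hit.
Draw the new spins, labels and outputs, and prescribe the new spins. The result
is a state. At most $K$ factors $W_{e'}$ have been replaced by
$1+\Lambda\le\Gamma W_{e'}$. By the Cauchy--Schwarz inequality, the contribution
of failure is at most
\[
\Gamma^K\sqrt{2\eta}\;\Phi_{s+s_0}N(\xi)\prod_{e'\in S}W_{e'}
\le\tfrac14\Phi_{s+s_0}N(\xi)\prod_{e'\in S}W_{e'} .
\]

On success, make the new trees active in place of $e$, with data $Y'$ and inputs
$\zeta$. The variables of $e$ now have no unmatched half-edges, so their spins
matter only through $\zeta$. Let $\Psi'$ and $N'$ belong to the new state, and
let a bar denote the average over the identities of the new nodes and half-edges.
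Set $r=0$ outside $\cS$. The functions
\[
r\,\overline{\partial_{S\setminus e}\Psi'}\qquad\mbox{and}\qquad
r\,\Phi_{s+s_0}\big(\overline{N'^2}\big)^{1/2}\prod_{e'\in S\setminus e}W_{e'}
\]
of $(Y',\zeta)$ satisfy (\ref{eq:hyp}), by (\ref{eq:key}) in the new state. Since
$r^2\le2r$, Lemma 4(ii) bounds the contribution of success by
$(\sqrt2/8)\,\Phi_{s+s_0}N(\xi)\prod_{e'\in S}W_{e'}$. The two contributions
together prove (\ref{eq:rec}).

Starting from $s\le c_1M/2$, we can apply (\ref{eq:rec}) at least
$\lfloor c_1M/(2s_0)\rfloor$ times and then use (\ref{eq:base}). It follows that
$\Phi_s=1$ for such $s$ and large $M$, provided that
\[
D\le cM,\qquad c=\frac{c_1\ln2}{4s_0K\ln\Gamma}.
\]

Next we allow deeper branches, with the same $c$. For every fixed $T$ and $s$,
and all large $M$, (\ref{eq:key}) holds with $\Phi=1$ in all states with at most
$s$ nodes and active depths at most $T$. This follows by induction on $T$ and,
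for $T>T_0$, on the number of active branches of depth $T$. Take such a branch
$e$. If $e\notin S$, freeze it. If $e\in S$, repeat the proof of (\ref{eq:rec}),
with new trees of depth $T-1$ and with $\Gamma$, $\eta$ and $s_0$ chosen for
$\alpha_T$. In both cases the new states have boundedly many nodes and fewer
active branches of depth $T$.

Finally expose the neighbourhoods of depth $T$ of the $p$ sites, with data $Y$.
With probability tending to one as $M\to\infty$ and then $s\to\infty$, they are
disjoint trees with at most $s$ nodes. In that case make the branches at the
sites active. Their true inputs are the spins of the sites. By (\ref{eq:taylor})
and (\ref{eq:key}),
\[
|\Psi(\xi')-\Psi(\xi)|\le\omega N(\xi),\qquad\omega=\prod_e(1+W_e)-1 .
\]
The conditional mean $\E[(\varphi-\varphi_T)f|Y]$ is the posterior covariance of
$\varphi$ and $\Psi$. Writing it with two independent posterior samples bounds it
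by $\omega\,\E[f^2|Y]^{1/2}$. On every event it is also bounded by
$2\,\E[f^2|Y]^{1/2}$. Thus the upper limit over $M$ in (\ref{eq:main}) is at most
$(\E\min(2,\omega)^2)^{1/2}$, computed on the limiting trees. This tends to zero
as $T\to\infty$, because $\E W_e^2\le\alpha_T^2$.

In the infimum defining $\mmse_{cM}$ we may assume $\E f^2\le4$. Since
$\E[(\varphi-\varphi_T)\varphi_T]=0$,
\[
\E(\varphi-f)^2\ge\E(\varphi-\varphi_T)^2-2\,\E[(\varphi-\varphi_T)f],
\]
which gives $\liminf\mmse_{cM}\ge\cE_{\rm BP}$. Conversely, $\varphi_T$
restricted to neighbourhoods with at most $s$ nodes has degree at most $s$.
\end{pf}

We now apply the theorem to the channels of~\cite{skantzos}. A codeword
$x\in\{\pm1\}^M$ is received with additive Gaussian noise of variance $d$, or
Laplace noise of scale $d$. The parity check matrix has row weight $K$, and
column weights as in our model. Let $\sigma_i$ be $x_i$ times the sign of the
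received value, and let $\theta_i$ be the modulus of that value. A syndrome
decoder estimates $\varphi=\sigma_{i_1}$ from the code, the moduli and the
syndrome bits $\prod_{i\in\partial a}\sigma_i$. Let $\cE(d)$ be the BP error with
the exact syndrome, and let $d_d=\inf\{d:\cE(d)>0\}$.

\begin{claim}{Corollary 1}
Suppose that each syndrome bit is flipped independently with probability
$\eta\in(0,1/2)$. Then, for $D=o(M)$ and every $d'<d$, syndrome decoders satisfy
$\liminf_M\mmse_D\ge\cE(d')$. For $d>d_d$ the error is thus bounded away from
zero, uniformly in $\eta$. For $d<d_d$ it can be made arbitrarily small by taking
$D$ a large constant and $\eta$ small.
\end{claim}

\begin{pf}{Proof}
Apply Theorem 1(b). The error $\cE_{\rm BP}(\beta,\delta)$ can only decrease if
we remove the faults and observe every bit through $U_\beta$. It remains to show
that, for small $\beta$, the channel $d$ together with $U_\beta$ can be simulated
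from the channel $d'$.

In the Gaussian case, $U_\beta$ is the sign of a weak Gaussian observation, and
inverse variances add. In the Laplace case we use Blackwell's
criterion~\cite{blackwell}: a symmetric channel with densities $P_\pm$ can be
simulated from another if $E(t)=\int(P_+-e^{2t}P_-)_+$ is no larger for the first
than for the second, for all $t\ge0$. For Laplace noise,
$E(t)=(1-e^{t-1/d})_+$ when $t\ge-1/d$. If $\beta=\tanh h$, the likelihood ratios
of $U_\beta$ are at most $e^{2h}$. The function of the combined channel is
therefore at most $E(t-h)$, and it suffices to take $h\le\min(1/d,\,1/d'-1/d)$.

For $d<d_d$, run a fixed number of rounds of BP. As $\eta\to0$, the probability
that it meets a fault tends to zero.
\end{pf}

The theorem also applies when the graph itself is the observation. In the
{\em block model}, the pairs $(\sigma_i,\theta_i)$ are as before. Each two
vertices are joined independently with probability $g(\sigma_i,\sigma_j)/M$,
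where the affinity $g$ is symmetric and strictly positive. Degree now means total
degree in the entries of the adjacency matrix. The coefficients may depend on the
sites and labels.

\begin{claim}{Corollary 2}
{\rm (i)} In the block model, let $\cE_{\rm BP}(\delta)$ be the BP error when
each spin is revealed with probability $\delta$. For $D=o(M)$ we have
$\liminf_M\mmse_D\ge\lim_{\delta\downarrow0}\cE_{\rm BP}(\delta)$.

{\rm (ii)} Suppose that the labels are trivial, that the spins have law $\pi$,
and that $\sum_tg(s,t)\pi_t=\bar g$ for all $s$. Let $\lambda$ be the second
largest modulus of an eigenvalue of the matrix $g(s,t)\pi_t/\bar g$. If
$\bar g\lambda^2<1$, then $\mmse_{cM}\to\Var\varphi$ for some $c>0$.
\end{claim}

\begin{pf}{Proof}
Take $z>\max g$ and an Erd\H os--R\'enyi host graph with edge probability $z/M$,
independent of the spins. Keep each of its edges with probability
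$g(\sigma_i,\sigma_j)/z$, and let $y_a$ record whether the edge $a$ is kept. The
kept edges form the block model. The host edges are noisy checks with $K=2$, and
a polynomial of degree $D$ in the adjacency matrix has the form
(\ref{eq:degree}).

The host degrees satisfy our assumptions in probability, with a Poisson limit.
Given them, the host is our random matching conditioned to be simple. This event
has probability bounded away from zero when the sum of the squared degrees is
$O(M)$~\cite{janson}. Applying the first part of (\ref{eq:main}) to $f$ times its
indicator, we see that Theorem 1 holds for the host.

For (i), use Theorem 1(b) with $\beta=1$. On the limiting tree, reveal in
addition the spin at the far end of every discarded edge. What remains is the
tree of the block model, in which a vertex with spin $s$ also observes
independent Poisson counts of means $(z-g(s,t))\Pr(\sigma_i=t)$, $t\in\cX$. As
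$z\to\infty$, the laws of these counts for different $s$ share a common part
whose mass tends to one. They can thus be simulated by revealing $s$ with a
probability that tends to zero.

For (ii), an edge is kept with probability $\bar g/z$ whatever the spin at one
end, so all messages are uniform. Along a path the spins form a Markov chain. Its
transition matrix is $g(s,t)\pi_t/\bar g$ at a kept edge and
$(z-g(s,t))\pi_t/(z-\bar g)$ at a discarded one. On centred functions in
$L^2(\pi)$ these have norms $\lambda$ and $\bar g\lambda/(z-\bar g)$. Since
$\tau_j$ is at most a constant times the product of the norms along the path,
\[
\chi_\ell\lesssim
\Big(\bar g\lambda^2+\frac{\bar g^2\lambda^2}{z-\bar g}\Big)^\ell .
\]
For large $z$ the host model is stable, and its BP error is $\Var\varphi$.
\end{pf}

We turn to the thermodynamic transition, now with exact checks. The regular
$(K,C)$ ensemble is the random matching with all variable degrees equal to $C$.
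Its parity check matrix $A$ counts edges modulo two. Let $z\in\{0,1\}^M$ be a
noise vector and $\theta$ any side information. For a symmetric channel, take for
$z$ the errors of the hard decisions and for $\theta$ the moduli. Then
$H(z|Az,\theta)$ is the entropy of the codeword given the received word, and
$d_c$ is the supremum of the $d$ for which its ensemble mean is $o(M)$. It is
known that $d_c$ approaches Shannon's limit at large connectivity; see for
example~\cite{measson} for the erasure channel. The next theorem shows that the
approach is monotone.

\begin{claim}{Theorem 2}
Let $A$ and $A'$ be drawn from the regular $(K,C)$ and $(K',C')$ ensembles, where
$C/K=C'/K'$ and $C'>C$. Uniformly over all laws of $(z,\theta)$, taken
independent of the matrices,
\[
\E H(z|A'z,\theta)\le\E H(z|Az,\theta)+o(M).
\]
In particular $d_c(K',C')\ge d_c(K,C)$ for the Gaussian and Laplace channels, and
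for every other family of symmetric channels.
\end{claim}

\begin{pf}{Proof}
Since $H(z|Az,\theta)=H(z|\theta)-H(Az|\theta)$, we compare the entropies of the
syndromes. Let $B$ be an independent matrix from the $(K'-K,C'-C)$ ensemble,
which has the same size as $A$. We first compare $A+B$ with $A$, by the pinning
method~\cite{montanari}.

Let $n=\lceil\sqrt M\rceil$ and let $t$ be uniform on $\{0,\dots,n-1\}$. Let $J$
be a list of $t$ independent uniform coordinates, and put
$h(A)=H(Az|\theta,J,z_J)$. This differs from $H(Az|\theta)$ by at most $n\ln2$.
Take any matrix, with syndrome $s$, and add one to its entry $(a,j)$. Let $\cF$
consist of $\theta$, $J$, $z_J$ and the syndrome bits other than $s_a$. The
change in $h$ is
\[
H(s_a+z_j|\cF)-H(s_a|\cF)\ge H(s_a|z_j,\cF)-H(s_a|\cF)=-I(s_a;z_j|\cF).
\]
For uniform $j$, the mutual informations for the $n$ values of $t$ sum to at most
$H(s_a)\le\ln2$, by the chain rule. The mean loss is therefore at most
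$(\ln2)/n$.

Now add the $E_0=(C'-C)M$ edges of $B$ one at a time, taking the sockets in a
fixed order. When $r$ half-edges are free, the law of $j$ is at most $E_0/r$
times the uniform law. The total mean loss is at most $E_0(1+\ln E_0)/n$. Hence
\[
\E H((A+B)z|\theta)\ge\E H(Az|\theta)-o(M).
\]

It remains to compare $A+B$ with $A'$. Relabel the half-edges and sockets at each
node of the union of the two graphs uniformly at random. The result is a
$(K',C')$ matching $G$, whose density with respect to the uniform matching is
$Z(G)/\E Z$. Here $Z(G)$ counts the sets of edges that have degree $C$ at every
variable and $K$ at every check. With $E_1=C'M$ and $\rho=C/C'=K/K'$,
\[
\E Z=Z_0\Big/\binom{E_1}{\rho E_1},\qquad
Z_0=\binom{C'}{C}^M\binom{K'}{K}^{CM/K}.
\]
We use the inequality of Anari and Oveis Gharan~\cite{anari}. Let $P$ and $Q$ be
multilinear polynomials in $E_1$ variables, with nonnegative coefficients $P_S$
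and $Q_S$. Suppose that they are real stable, that is, nonzero whenever all
variables have positive imaginary part. Then
\[
\sum_SP_SQ_S\ge\big[\rho^\rho(1-\rho)^{1-\rho}\big]^{E_1}\,
\inf_{u>0}\frac{P(u)}{\prod_eu_e^\rho}\ \inf_{u>0}\frac{Q(u)}{\prod_eu_e^\rho}.
\]
Attach a variable $u_e$ to each edge of $G$. Let $P$ be the product, over the
variable nodes, of the elementary symmetric polynomial of degree $C$ in their
edges. Let $Q$ be the corresponding product over the checks, with degree $K$.
Both are real stable, and the left side equals $Z(G)$. By the inequality of
arithmetic and geometric means, the product of the two infima is $Z_0$. It
follows that $Z(G)/\E Z\ge1/(E_1+1)$ for every $G$.

Every event is thus at most $E_1+1$ times as likely for $A'$ as for $A+B$.
Switching two edges alters at most two rows, and changes the entropy of the
syndrome by at most $2\ln2$. By Azuma's inequality, $H((A+B)z|\theta)$ lies
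within $M^{2/3}$ of its mean, except with probability $e^{-\Omega(M^{1/3})}$. So
$H(A'z|\theta)$ lies within $M^{2/3}$ of that same mean with probability tending
to one, and the theorem follows.
\end{pf}

To summarize, for sparse models with noisy checks and a stable BP solution, the
best polynomial estimator gains nothing over BP until its degree is a positive
fraction of the system size. The sign of the entropy of that solution plays no
part in the proof. A stable solution that is unphysical at equilibrium therefore
still gives the exact error of these estimators. For regular Gallager codes, we
have also shown that higher connectivity at fixed rate cannot lower $d_c$.

Theorem 1 bounds polynomial estimators, and is not a lower bound on running time.
It is sharp at stable solutions, while elsewhere it gives the error of BP with
vanishing side information. It would be of interest to find the largest
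admissible $c$ between the two transitions, and to decide whether the inequality
for $d_c$ in Theorem 2 is strict.

\end{document}
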